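\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FRU}{\mathcal{F}_{RU}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}:\ }
\newcommand{\step}[1]{\par\smallskip{\em #1}\ }

\begin{document}

\title{Global solutions of reset control systems: an exact criterion for series compensators and a sharp reset bound for right reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work deals with reset control systems having a linear and time-invariant (LTI) base system, a strictly proper plant, inputs generated by linear exosystems, and a zero-crossing resetting law. Ba\~nos, Mulero, Barreiro and Dav\'o stated that such a system has a unique solution on $[0,\infty)$ from every initial state if and only if its reset instants are well-posed. It is shown here that this condition is not sufficient, and the problem is solved for the compensator structures that they analyzed. For a dynamic LTI filter followed by a strictly proper full reset element, Zeno solutions exist if and only if $r\neq2$ and $\nu>r+j$. Here $r$ and $j$ are the relative degrees of the plant and of the reset element, and $\nu$ is the observable order of the plant together with the exosystems. This gives a necessary and sufficient condition for global existence and uniqueness. For full reset and right reset compensators, absence of Zeno solutions is strengthened to a sharp bound, independent of the initial state, on the number of resets in a short interval.
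\end{abstract}

\begin{IEEEkeywords}
Reset control systems, impulsive dynamical systems, Zeno solutions, relative degree.
\end{IEEEkeywords}

\section{Introduction}

A reset compensator is a linear controller in which some states are cleared whenever the error vanishes. The idea is due to Clegg \cite{clegg}. It became a design method with Horowitz and Rosenbaum \cite{horowitz}, and received a state space theory in \cite{beker,libro}. Since the trajectory itself decides when to jump, a solution may fail to exist for all times. There may be no next reset instant (deadlock), or the reset instants may accumulate (a Zeno solution). Imposing a minimum time between resets removes both difficulties \cite{nesic}, but it changes the resetting law.

For the unmodified law, the closest earlier work is that of Ba\~nos, Mulero, Barreiro and Dav\'o \cite{source}, which continues \cite{banosmulero}. They show that deadlock is absent, that is, the reset instants are well-posed, exactly when a certain subspace is invariant. They make this condition explicit for full reset and right reset compensators, and for the series connection of an LTI filter and a full reset element. Their existence theorem \cite[Prop.~III.3]{source} states that, for a strictly proper plant, well-posed reset instants are equivalent to existence and uniqueness on $[0,\infty)$, so that Zeno solutions never occur. Its proof rests on an assertion from \cite{banosmulero,libro}: the length of a run of decreasing reset intervals is bounded in terms of the dimension. The same assertion is invoked in the later work \cite[Prop.~3.1]{banosbarreiro}. Both the assertion and the theorem fail for partial reset, as Example II.1 below shows by an elementary computation.

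Other results do not fill the gap. The existence statement in \cite[Lemma~1]{dastjerdi} requires the $H_\beta$ stability condition, and assumes that the reset instants tend to infinity. The analysis of linear hybrid systems in \cite{clark} assumes an invertible jump map, whereas a reset is a projection.

The contributions of this work are as follows.
\begin{itemize}
\item For a dynamic LTI filter in series with a strictly proper full reset element, both of arbitrary order, the existence of Zeno solutions is decided by three integers (Theorem III.4). This yields a necessary and sufficient condition for global existence and uniqueness. Plants of relative degree two are exceptional: they never produce Zeno solutions, while every other plant does once the exosystems are rich enough.
\item For a class of systems that includes full reset and right reset, the number of resets in an interval of a fixed small length has a bound independent of the initial state (Proposition III.1). The bound is attained by every full or right reset system whose reset states are driven by the error.
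\item The two halves of the criterion hold beyond the series structure. Absence of Zeno solutions is proved for any LTI interconnection around one single-input single-output reset element (Proposition III.2). Their existence is proved for arbitrary partial reset with relative degree other than two, under a rank condition (Proposition III.3).
\end{itemize}
No criterion covering every partial reset compensator is claimed; what remains open is described in Section IV.

Zeno solutions will be obtained by finding a self-similar solution of a homogeneous model and continuing it by a rescaling and a stable manifold argument. This strategy comes from the theory of Fuller's phenomenon \cite{kupka,zelikin}; homogeneity was used for Zeno behavior of hybrid systems in \cite{goebel}. The main difficulty here is to produce the self-similar solution for all $r\geq3$ and $j\geq1$ with no unwanted zero crossings, and to exclude every kind of accumulation for $r=2$. A related role of the first nonzero Markov parameter is known for fast switches in relay feedback \cite{johansson}.

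Section II describes the model and gives the counterexample. Section III contains the main results. The self-similar solutions are constructed in the Appendix.

\section{Reset control systems and their solutions}

\subsection{Notation and Background}

A reset control system consists of a strictly proper LTI plant, linear exosystems generating the reference and the disturbance, and a reset compensator driven by the scalar error $e$. Let $z$ collect the compensator states that are reset, and let $\xi$ collect all the other states, including those of the exosystems. With $\x=(\xi,z)$, the closed loop is
\begin{equation}\label{sys}
\begin{aligned}
&\dot\xi=F\xi+Gz,\qquad \dot z=H\xi+Kz,\qquad e=c\xi, &&\x\notin\M,\\
&\xi(t^+)=\xi(t),\qquad z(t^+)=0, &&\x\in\M,
\end{aligned}
\end{equation}
where $c\neq0$ is a row vector and $\M=\{\x: c\xi=0,\ z\neq0\}$. This is the model of \cite{source}. The base system, obtained by omitting the jumps, is written $\dot\x=A\x$, $e=C\x$. The compensator is {\em right reset} if its non-reset states do not drive $z$, and {\em full reset} if it has no such states. In both cases $\dot z=Kz+B_2e$ for a column $B_2$, that is, $H=B_2c$.

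A {\em solution} on $[0,T)$ is a left-continuous function satisfying \eqref{sys} whose {\em reset instants}, the times with $\x(t)\in\M$, are finite in number on each compact subinterval. It is a {\em Zeno solution} if $T<\infty$ and there are infinitely many reset instants. As in \cite{source}, solutions are not continued past an accumulation of resets. By induction on the reset instants, two solutions with the same initial state agree wherever both are defined. A nonzero multiple of a solution is a solution.

The results are expressed through the row spaces $\W_i=\operatorname{span}\{c,cF,\dots,cF^i\}$, their union $\W_\infty$, and the indices
\begin{equation}\label{ind}
\begin{gathered}
\nu=\dim\W_\infty,\qquad r=\min\{i\geq1:cF^{i-1}G\neq0\},\\
j=\min\{i\geq1:GK^{i-1}H\neq0\},\qquad N=r+j,
\end{gathered}
\end{equation}
with $\min\varnothing=\infty$. Thus $r$ is the relative degree from the reset states to the error, and $j$ is the relative degree of the reset block. The rows $c,\dots,cF^{\nu-1}$ form a basis of $\W_\infty$.

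\subsection{Well-posed reset instants and Zeno solutions}

Let $\FRU=\{\x:z=0,\ Ce^{At}\x\equiv0\}$. By \cite[Prop.~III.2]{source}, the reset instants are well-posed if and only if $\FRU$ is $A$-invariant. The argument of \cite{source} is recalled in the form needed here.

\head{Proposition II.1}{\em System \eqref{sys} has a unique solution on $[0,\infty)$ for every initial state if and only if $\FRU$ is $A$-invariant and there is no Zeno solution.}

\head{Proof}For $\x\notin\M$ let $S=\{t\geq0:e^{At}\x\in\M\}$. If $Ce^{At}\x\not\equiv0$, then by analyticity $S$ is empty or has a positive minimum. Otherwise $\x\in\FRU$, and $S$ is empty if $\FRU$ is invariant. Under invariance, a solution can therefore be built from one reset to the next, and it is either global or Zeno.

If $\FRU$ is not invariant, then for some $\x\in\FRU$ the $z$-component of $e^{At}\x$ is not identically zero. Then $S$ contains an interval $(0,\epsilon)$, and no solution starts at $\x$. Finally, by uniqueness, the initial state of a Zeno solution has no global solution. $\Box$

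\medskip
{\em Example II.1 (well-posed reset instants and a Zeno solution)}: Take the plant $\dot y=u$, with $e=-y$, and a compensator with output $u=-(x_1+z)$, such that
\[
\dot e=x_1+z,\qquad \dot x_1=x_2,\qquad \dot x_2=0,\qquad \dot z=kx_2,\qquad k>0.
\]
If $e\equiv0$ and $z(0)=0$, then $x_1(0)=x_2=0$. Hence $\FRU=\{0\}$, and the reset instants are well-posed. Starting from $e=z=0$, $x_1=a$, the error is $at+(1+k)x_2t^2/2$. Another reset occurs exactly when $ax_2<0$. It occurs after a time $-2a/((1+k)x_2)$, and then $x_1=a(k-1)/(k+1)$. Thus Zeno solutions exist if and only if $k>1$. For $k=2$, $a=1$, $x_2=-1$, the reset instants are $t_i=1-3^{-i}$, $i\geq1$. This contradicts \cite[Prop.~III.3]{source}. An example with minimal realizations and a stable base loop is given in Section III-D.

\section{Existence and uniqueness of solutions}

\subsection{Full reset and right reset compensation}

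For these compensators, the dimension bound sought in \cite{banosmulero} has a correct and uniform version.

\head{Proposition III.1}{\em Assume that every row of $H$ belongs to $\W_{N-1}$, as is the case for full reset and right reset. Then \eqref{sys} has a unique solution on $[0,\infty)$ for every initial state. Moreover, there is $\tau>0$ such that every solution has at most
\[
n_0=\max\{1,\nu-1\}
\]
reset instants in any interval of length $\tau$. If $H=B_2c$ with $B_2\neq0$, there are solutions with $n_0$ reset instants in arbitrarily short intervals.}

\head{Proof}Let $y_i=cF^i\xi$ and $y=(y_0,\dots,y_{\nu-1})$. By the assumption on $H$, the pair $(y,z)$ satisfies a closed linear differential equation between resets.

\step{Step 1: rescaling.}Consider a trajectory of the base system on $[s,s+\epsilon]$, $\epsilon\leq1$, in which $z$ is set to zero at $s$ and at finitely many other arbitrary instants. Put $Y_i(\theta)=\epsilon^iy_i(s+\epsilon\theta)$ for $0\leq\theta\leq1$, and let $\|Y\|$ be the supremum norm of $Y=(Y_0,\dots,Y_{\nu-1})$. Then
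\[
Y_i'=Y_{i+1}+\epsilon^{i+1}cF^iGz\quad(0\leq i<\nu),\qquad Y_\nu=O(\epsilon)\|Y\|.
\]
Here and below the constants depend only on the system. If $N=\infty$, all terms $cF^iGz$ vanish. Otherwise $H\xi=O(\epsilon^{1-N})\|Y\|$ and $|Ge^{Kt}H\xi|=O(t^{j-1})|H\xi|$, so that $Gz=O(\epsilon^{1-r})\|Y\|$. As $cF^iG=0$ for $i<r-1$, every term $\epsilon^{i+1}cF^iGz$ is $O(\epsilon)\|Y\|$. For small $\epsilon$, integration gives $\|Y\|=O(|Y(0)|)$ and
\begin{equation}\label{poly}
Y_i=\pi^{(i)}+O(\epsilon)|Y(0)|,\qquad Y_0'=\pi'+O(\epsilon)|Y(0)|,\qquad \pi(\theta)=\sum_{i<\nu}Y_i(0)\frac{\theta^i}{i!}.
\end{equation}

If $\x\in\FRU$, its base trajectory has $Y_0\equiv0$. By equivalence of norms on polynomials of degree less than $\nu$, \eqref{poly} forces $Y(0)=0$ for small $\epsilon$. Then $(y,z)\equiv0$, which shows that $\FRU$ is $A$-invariant.

\step{Step 2: clusters of resets.}It will be shown by induction on $p=1,\dots,\nu$ that there are $\Gamma_p,\tau_p>0$ with the following property. If $s_1<\dots<s_p$ are reset instants of a solution and $\epsilon=s_p-s_1\leq\tau_p$, then
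\begin{equation}\label{cluster}
|y_i(s_1)|\leq\Gamma_p\sum_{k=p}^{\nu-1}\epsilon^{k-i}|y_k(s_1)|,\qquad 0\leq i<p.
\end{equation}
For $p=1$ this says $e(s_1)=0$. Suppose that the property holds below $p\geq2$ and fails at $p$. Then there is a sequence of solutions with $\epsilon\to0$ which, rescaled on $[s_1,s_p]$, satisfy $|Y(0)|=1$ and $Y_k(0)\to0$ for $k\geq p$. By \eqref{poly}, along a subsequence $Y_i\to\pi^{(i)}$ uniformly, where $\pi\neq0$ has degree less than $p$. The $p$ rescaled reset instants may also be assumed to converge.

Let $\theta^*$ be the limit of exactly $p'\geq1$ of them. Then $p'<p$, because the first instant is $0$ and the last is $1$. Let $\theta'$ be the first of these $p'$ instants, and let $\delta\to0$ be their span. The induction hypothesis gives
\[
|Y_i(\theta')|\leq\Gamma_{p'}\sum_{k=p'}^{\nu-1}\delta^{k-i}|Y_k(\theta')|\to0,\qquad i<p'.
\]
So $\theta^*$ is a zero of $\pi$ of multiplicity at least $p'$. In total $\pi$ has at least $p$ zeros, a contradiction.

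For $p=\nu$, \eqref{cluster} says that $y(s_1)=0$. Then $(y,z)$ vanishes after $s_1$, and there is no further reset. This proves the bound with $\tau=\tau_\nu$. Global existence follows from Proposition II.1.

\step{Step 3: sharpness.}For $\nu\leq2$, start in $\M$. For $\nu\geq3$, consider trajectories on $[0,\epsilon]$ in which $z$ is set to zero at the instants $k\epsilon/\nu$, $k=0,\dots,\nu-2$. The values of $e$ at these instants are $\nu-1$ linear functions of $Y(0)\in\R^\nu$, so they all vanish for some $Y(0)$ of norm one.

Along a sequence $\epsilon\to0$, \eqref{poly} gives $Y_0\to\pi$ and $Y_0'\to\pi'$ uniformly, where $\pi\neq0$ has degree at most $\nu-1$ and vanishes at the $\nu-1$ points $k/\nu$. These zeros are simple and there are no others. Hence, for small $\epsilon$, $e$ vanishes only at the prescribed instants. Just before the instant with index $k\geq1$,
\[
z=\epsilon\Big(B_2\int_{(k-1)/\nu}^{k/\nu}\pi+o(1)\Big)\neq0.
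\]
Choosing $z(0)\neq0$ gives a solution of \eqref{sys} with $\nu-1$ resets in $[0,\epsilon]$. $\Box$

\medskip
In particular, an interval of length $t$ contains at most $n_0(1+t/\tau)$ resets. This is an average dwell-time property in the sense of \cite{hespanha}, obtained with no stability assumption and no time regularization.

\subsection{Partial reset compensation: absence of Zeno solutions}

The system is said to have a {\em scalar reset channel} if $G=g\gamma$ and $H=bh$ for columns $g,b$ and rows $\gamma,h$. The reset states then form one element with input $\eta=h\xi$ and output $v=\gamma z$. Every system with a single reset state is of this kind.

\head{Proposition III.2}{\em Assume that \eqref{sys} has a scalar reset channel and $N<\infty$. If $\nu\leq N$ or $r=2$, there is no Zeno solution.}

\head{Proof}Scale the factors so that $cF^{r-1}g=1$ and $\gamma e^{Kt}b=t^{j-1}(1+O(t))$. Suppose that there is a Zeno solution, and shift time so that its reset instants satisfy $t_k\uparrow0$. Put $u_k=-t_k$ and $\Delta_k=t_{k+1}-t_k$. Resets do not increase the Euclidean norm, so the solution is bounded and $\xi$ has a limit $\xi_\infty$ at $0$. Then
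\begin{align}
\xi(t)&=e^{Ft}\xi_\infty-\int_t^0e^{F(t-s)}g\,v(s)\,ds,\label{back}\\
v(t)&=\int_{t_k}^t\gamma e^{K(t-s)}b\,\eta(s)\,ds,\qquad t_k<t\leq t_{k+1}.\label{forw}
\end{align}
Let $\phi(t)=ce^{Ft}\xi_\infty$ and $\psi(t)=he^{Ft}\xi_\infty$. All estimates below are for large $k$.

\step{Step 1: the output of the reset element has one sign.}Let $\|\cdot\|_k$ be the supremum norm on $(t_k,0)$. By \eqref{back}--\eqref{forw}, $\|v\|_k=O(u_k^j)\|\eta\|_k$ and $\|\eta-\psi\|_k=O(u_k)\|v\|_k$. Hence $\|\eta\|_k\leq2\|\psi\|_k$. If $\psi\equiv0$, then $\eta$ and $z$ vanish on $(t_k,0)$, and there is no reset there. So $\psi\not\equiv0$.

After multiplying the solution by a constant, $\psi(t)=|t|^l(1+O(t))$ for $t<0$, with an integer $l\geq0$. It follows that $\|v\|_k=O(u_k^{l+j})$ and that $\eta(t)=|t|^l+O(u_k^{l+1})$ on $(t_k,0)$. For $0<s\leq u$ define
\[
V(u,s)=\int_0^s(s-\sigma)^{j-1}(u-\sigma)^l\,d\sigma\ \geq\ \frac{u^ls^j}{l+j},
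\]
where the inequality follows from $u-\sigma\geq u(s-\sigma)/s$. The errors in \eqref{forw} are $O(u_k^{l+1}s^j)$, and so
\begin{equation}\label{vpos}
v(t_k+s)=V(u_k,s)(1+O(u_k))>0,\qquad 0<s\leq\Delta_k.
\end{equation}
In particular $z\neq0$ on $(t_k,t_{k+1})$, and therefore $e$ has no zero there.

\step{Step 2: $\nu>N$.}Since $e(t_k)=0$, \eqref{back} gives
\begin{equation}\label{phi}
\phi(t_k)=(1+O(u_k))\int_{t_k}^0\frac{(t_k-s)^{r-1}}{(r-1)!}\,v(s)\,ds.
\end{equation}
The right-hand side is nonzero and is $O(u_k^{N+l})$. So $\phi$ vanishes at $0$ to a finite order $m\geq N+l$. Also $m<\nu$, since $cF^i\xi_\infty=0$ for all $i<\nu$ would give $\phi\equiv0$. Thus $\nu>N$.

\step{Step 3: the limit equation for $r=2$.}From now on $r=2$, so $\dot e=cF\xi$ is continuous and $\ddot e=cF^2\xi+v$. By \eqref{phi}, $\phi(t_k)<0$. Hence $\ddot\phi(t)=-\mu|t|^{m-2}(1+O(t))$ for $t<0$, with $\mu>0$. Let $\chi=m-N-l\geq0$. First,
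\begin{equation}\label{intv}
\int_{t_k}^0v=O(u_k^{m-1}).
\end{equation}
For $\chi=0$ this follows from $\|v\|_k=O(u_k^{l+j})$. For $\chi>0$, \eqref{vpos} and \eqref{phi} give $u_k^l\Delta_k^{j+2}=O(u_k^m)$, so $\Delta_k/u_k\to0$. By Rolle's theorem, $\dot e(t')=0$ for some $t'\in(t_{k-1},t_k)$. Then \eqref{back} gives $\int_{t'}^0v\leq2|\dot\phi(t')|=O(u_{k-1}^{m-1})$, and \eqref{intv} follows since $u_{k-1}/u_k\to1$.

By \eqref{back} and \eqref{intv}, on $(t_k,t_{k+1})$ one has $\ddot e=v-\mu|t|^{m-2}+O(u_k^{m-1})$. Put
\[
\rho_k=u_k^{1+\chi/j},\qquad L_k=\Delta_k/\rho_k,\qquad E_k(\theta)=\frac{e(t_k+\rho_k\theta)}{u_k^{m-2}\rho_k^2}.
\]
Since $u_k^l\rho_k^j=u_k^{m-2}$, it follows that $E_k''(\theta)=f(\theta)+o(1)(1+\theta^j)$ uniformly on $(0,L_k)$, where
\[
f(\theta)=\begin{cases}V(1,\theta)-\mu(1-\theta)^{m-2},\quad 0\leq\theta\leq1,&\text{if }\chi=0,\\ \theta^j/j-\mu,\quad\theta\geq0,&\text{if }\chi>0.\end{cases}
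\]
In the first case $L_k<1$. In both cases $f$ is strictly increasing, $f(0)=-\mu$, and $f$ has a zero $\theta_0$. Let $\beta=-\int_0^{\theta_0}f>0$. As $E_k(0)=E_k(L_k)=0$,
\begin{equation}\label{slopes}
\begin{aligned}
E_k'(0)&=P(L_k)+o(1)(L_k+L_k^{j+1}),& P(L)&=-\frac1L\int_0^L(L-\theta)f(\theta)\,d\theta,\\
E_k'(L_k)&=Q(L_k)+o(1)(L_k+L_k^{j+1}),& Q(L)&=\frac1L\int_0^L\theta f(\theta)\,d\theta.
\end{aligned}
\end{equation}

\step{Step 4: the slopes are incompatible.}The number $P(L)$ is the mean of $-\int_0^\theta f$ over $\theta\in[0,L]$, so $P(L)\leq\beta$. Along a subsequence with $L_k\to\infty$, which requires $\chi>0$, \eqref{slopes} gives $E_k'(0)\to-\infty$ and $E_k'(L_k)\to+\infty$. Therefore
\begin{equation}\label{entry}
\limsup_{k\to\infty}E_k'(0)\leq\beta.
\end{equation}

Since $e$ has no zero between resets, $\dot e(t_k)>0$ implies $\dot e(t_{k+1})\leq0$. So there is a subsequence with $E_k'(0)\leq0$ and $L_k\to L\in[0,\infty]$. Here $L\neq0$, as otherwise $E_k'(0)/L_k\to\mu/2$.

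Suppose that $L$ is finite. The function $p(\theta)=P(L)+\int_0^\theta f$ is convex and has integral zero over $[0,L]$. It satisfies $p(0)\leq0$ and $p(L)=Q(L)$. It is negative on $(0,\theta_0]$, with $p(\theta_0)\leq-\beta$. Hence $L>\theta_0$ and
\[
0<\int_{\theta_0}^Lp\leq\tfrac12(L-\theta_0)\big(Q(L)-\beta\big).
\]
Thus, whether $L$ is finite or not, $\lim E_k'(L_k)>\beta$ along the subsequence. Continuity of $\dot e$ now gives
\[
E_{k+1}'(0)=\frac{u_k^{m-2}\rho_k}{u_{k+1}^{m-2}\rho_{k+1}}\,E_k'(L_k)\geq E_k'(L_k),
\]
which contradicts \eqref{entry}. $\Box$

\subsection{Partial reset compensation: existence of Zeno solutions}

The following object describes the error near an accumulation of resets, to leading order.

\head{Definition III.1 (self-similar profile)}{\em Let $r,j\geq1$ and $N=r+j$. A profile consists of $q\in(0,1)$, $\alpha\in\R$, an integer $p\geq1$, an increasing sequence $(t_k)_{k\in\Z}$ of negative numbers with $t_0=-1$ and $t_{k+p}=qt_k$, and a function $E\in C^{r-1}(-\infty,0)$, such that
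\begin{equation}\label{profile}
E(qt)=q^NE(t),\qquad E^{(r)}(t)=(t-t_k)^j-\alpha(-t)^j\quad\text{on }(t_k,t_{k+1}),
\end{equation}
the zeros of $E$ are exactly the $t_k$, and the one-sided derivatives of $E$ at the $t_k$ are nonzero.}

\medskip
By Proposition A.1 in the Appendix, a profile exists whenever $r\neq2$.

\head{Proposition III.3}{\em Assume that $N<\infty$, $r\neq2$, $\nu>N$, and that the row $h_*=cF^{r-1}GK^{j-1}H$ does not belong to $\W_N$. Then \eqref{sys} has a Zeno solution.}

\head{Proof}{\em Step 1: rescaling.} The rows $c,\dots,cF^N,h_*$ are independent. Take as coordinates of $\xi$ the numbers $cF^i\xi$, $0\leq i<N$, and a vector $\zeta=Z\xi$, where the first two rows of $Z$ are $cF^N$ and $h_*$. Let $\Xi_\epsilon(Y,\zeta)$ be the vector $\xi$ with $cF^i\xi=\epsilon^{N-i}Y_i$ for $i<N$ and $Z\xi=\zeta$.

For $\epsilon>0$, consider the base trajectory starting with $z=0$, in the time $s=t/\epsilon$. It satisfies $Gz=\epsilon^j\omega$, where
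\begin{equation}\label{blow}
\begin{aligned}
\omega(s)&=\int_0^s\sum_{i\geq j-1}\epsilon^{i+1-j}\frac{(s-\sigma)^i}{i!}\,GK^iH\,\Xi_\epsilon(Y(\sigma),\zeta(\sigma))\,d\sigma,\\
Y_i'&=Y_{i+1}+\epsilon^{i+1-r}cF^i\omega\qquad(0\leq i<N,\quad Y_N:=\zeta_1),\\
\zeta'&=\epsilon Z\big(F\,\Xi_\epsilon(Y,\zeta)+\epsilon^j\omega\big).
\end{aligned}
\end{equation}
The terms $cF^i\omega$ with $i<r-1$ vanish, so no negative power of $\epsilon$ occurs. Thus \eqref{blow} is a linear Volterra system with coefficients entire in $\epsilon$. By Picard iteration, its solution is linear in the initial data and analytic in $(s,\epsilon)$, including at $\epsilon=0$.

At $\epsilon=0$, both $\zeta$ and $\Xi_0$ are constant, and the equations become
\begin{equation}\label{model}
Y_i'=Y_{i+1}\quad(i\neq r-1),\qquad Y_{r-1}'=Y_r+\zeta_2s^j/j!.
\end{equation}
Take a profile and put $w(t)=-\alpha(-t)^j$ and
\[
Y^*=(E,\dots,E^{(r-1)},w,\dots,w^{(j-1)}),\qquad \zeta^*=(w^{(j)},j!,0,\dots,0).
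\]
Then $Y^*$ is continuous, $Y_i^*(qt)=q^{N-i}Y_i^*(t)$, and $s\mapsto(Y^*(t_k+s),\zeta^*)$ solves \eqref{model} for $0\leq s\leq\Delta_k:=t_{k+1}-t_k$.

\step{Step 2: a return map.}For initial data in $\Sigma=\{Y_0=0\}$, the quotient $Y_0(s)/s$ is smooth in $s$, $\epsilon$ and the data. For the data $(Y^*(t_k),\zeta^*)$ and $\epsilon=0$, it is nonzero on $[0,\Delta_k)$ and has a simple zero at $\Delta_k$. By compactness and the implicit function theorem, the first positive zero of $Y_0$ is a smooth function of nearby data in $\Sigma$ and of small $\epsilon$. At that zero $cF^{r-1}\omega$ is close to $\Delta_k^j$. So for $\epsilon>0$ one has $z\neq0$ there, and the zero is the next reset instant of \eqref{sys}.

Compose $p$ such steps, and then multiply each $Y_i$ by $q^{i-N}$. The last operation expresses the same $\xi$ at the scale $q\epsilon$. In the coordinate $X=(Y,\zeta)-(Y^*(-1),\zeta^*)$ on $\Sigma$, this defines a smooth map $\Psi(X,\epsilon)$ near $(0,0)$, with $\Psi(0,0)=0$. Suppose that, for a small $\epsilon>0$, a sequence
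\begin{equation}\label{rec}
X_{k+1}=\Psi(X_k,q^k\epsilon),\qquad k\geq0,
\end{equation}
stays close to $0$. It then describes a solution of \eqref{sys} whose $k$th group of $p$ reset intervals lasts $O(q^k\epsilon)$, that is, a Zeno solution.

\step{Step 3: an orbit that stays close.}Such a sequence is found by the Lyapunov--Perron method; no hyperbolicity is needed. Write $\Psi(X,\epsilon)=LX+R(X,\epsilon)$ with $L=\partial_X\Psi(0,0)$. Choose $\lambda\in(q,1)$ that is not the modulus of an eigenvalue of $L$. Let $\Pi$ be the spectral projector for the eigenvalues of modulus less than $\lambda$. On sequences with norm $\sup_k\lambda^{-k}|X_k|$ define
\[
(\mathcal TX)_k=\sum_{0\leq i<k}L^{k-1-i}\Pi R_i-\sum_{i\geq k}L^{k-1-i}(I-\Pi)R_i,\qquad R_i=R(X_i,q^i\epsilon),
\]
where negative powers are taken on the range of $I-\Pi$. The right-hand side is a bounded linear operator applied to $(R_i)$. On the ball of radius $\delta$, the map $X\mapsto(R_i)$ has Lipschitz constant $O(\delta+\epsilon)$, and its value at $0$ has norm $O(\epsilon)$. Taking first $\delta$ and then $\epsilon>0$ small, $\mathcal T$ is a contraction of this ball. Its fixed point satisfies \eqref{rec}. $\Box$

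\subsection{Series compensators}

Consider now the left reset structure of \cite[Sec.~III-D]{source}, with a feedthrough allowed in the filter:
\begin{equation}\label{series}
\begin{aligned}
&\text{plant and exosystems:}&\dot{\bar x}&=\bar A\bar x+\bar Bv,& e&=\bar C\bar x,\\
&\text{LTI filter:}&\dot x_1&=A_1x_1+B_1e,&\eta&=C_1x_1+D_1e,\\
&\text{full reset element:}&\dot z&=Kz+b\eta,& v&=\gamma z.
\end{aligned}
\end{equation}
Resets are triggered by $e=0$. An LTI block placed after the reset element can be included in the plant.

\head{Theorem III.4}{\em In \eqref{series}, assume that $C_1\neq0$ and that the transfer functions $\bar C(sI-\bar A)^{-1}\bar B$ and $\gamma(sI-K)^{-1}b$ are nonzero, with relative degrees $r$ and $j$. Let $\nu$ be the rank of the observability matrix of $(\bar A,\bar C)$. Then Zeno solutions exist if and only if
\[
r\neq2\quad\text{and}\quad\nu>r+j.
\]
Consequently, the system has a unique solution on $[0,\infty)$ for every initial state if and only if both of the following hold: (i) $\FRU$ is $A$-invariant; (ii) $r=2$ or $\nu\leq r+j$.}

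\head{Proof}With $\xi=(\bar x,x_1)$, the system has a scalar reset channel, with column $g=(\bar B,0)$ and row $h=(D_1\bar C\ \ C_1)$. Since $cF^i=(\bar C\bar A^i\ \ 0)$, the integers $r,j,\nu$ are those of \eqref{ind}. The row $h_*$ is a nonzero multiple of $h$, and it lies outside $\W_\infty$ because $C_1\neq0$. Propositions III.2 and III.3 give the first statement, and Proposition II.1 gives the second. $\Box$

\medskip
Condition (i) is the condition of \cite{source}, and (ii) is what has to be added. If the plant is minimal and $(\bar A,\bar C)$ is observable, as assumed there, then $\nu-r$ is the number of plant zeros plus the order of the exosystems. For a first order reset element and $r\neq2$, one sinusoid, one ramp or two plant zeros are therefore enough to produce a Zeno solution from some initial state.

\medskip
{\em Example III.1 (dependence on the relative degree)}: Take the plant $1/(s+1)^r$, the filter $1/(s+1)$, a Clegg integrator $\dot z=\eta$, and a sinusoidal reference. Then $j=1$ and $\nu=r+2$. If $e\equiv0$ along the base system, then $z$ is a sinusoid, because the plant output is. It is also a combination of $1$ and $e^{-t}$, because the filter has zero input. So $z\equiv0$, and all states vanish. Hence the base system is observable, and the reset instants are well-posed for every $r$.

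By Theorem III.4, all solutions are global for $r=2$, while Zeno solutions exist for $r=1$ and for every $r\geq3$. For $r=1$ the base loop is stable, with characteristic polynomial $s^3+2s^2+s+1$. If the sinusoid is replaced by a step, then $\nu=r+1$, and there is no Zeno solution for any $r$.

\section{Conclusions}

Well-posed reset instants exclude deadlock, but they do not exclude Zeno solutions, even for strictly proper plants. For the series structure \eqref{series}, the missing condition is exactly that $r=2$ or $\nu\leq r+j$. For full reset and right reset no additional condition is needed, and the number of resets in a short interval has a sharp uniform bound.

For a scalar reset channel with $N<\infty$, Propositions III.1--III.3 decide the existence of Zeno solutions in every case except $r\neq2$ with $h\in\W_N\setminus\W_{N-1}$. Example II.1 belongs to that case, and shows that the answer then depends on the values of the gains. That case is left open, as are systems with several reset channels that satisfy the hypotheses of neither Proposition III.1 nor Proposition III.3.

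\appendix

\head{Proposition A.1}{\em A profile exists for every $j\geq1$ and every $r\geq1$ with $r\neq2$.}

\head{Proof}For $r=1$, take $p=1$ and $q=1/2$. Choose $\alpha>0$ so that $E'(t)=(t+1)^j-\alpha(-t)^j$ has integral zero over $[-1,-1/2]$, and put $E(-1)=0$. As $E'$ is strictly increasing, $E$ is negative inside the interval and has nonzero slopes at its ends. Extend $E$ by \eqref{profile}. From now on $r\geq3$.

\step{Step 1: a periodic problem.}For $T\geq0$ and $0\leq\theta<1$, call the points of $\Z\cup(\theta+\Z)$ {\em nodes}. Let $d(x)$ be the distance from $x$ to the next node on its right. Put
\[
\sigma(x)=\Big(\frac{e^{Td(x)}-1}{T}\Big)^j,
\]
with $\sigma=d^j$ for $T=0$, and let $\bar\sigma$ be its mean. Define $M_0=\sigma-\bar\sigma$, and let $M_i$ be the $1$-periodic solution with mean zero of
\begin{equation}\label{chain}
M_i'+(j+i)TM_i=M_{i-1},\qquad i\geq1.
\end{equation}
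The function $M_0$ depends continuously on $(T,\theta)$ in $L^2$. Each equation \eqref{chain} divides the $n$th Fourier coefficient, $n\neq0$, by $2\pi\mathrm{i}n+(j+i)T$. So $M_i$ depends continuously on $(T,\theta)$ in the Sobolev space $H^i$, and hence in $C^{i-1}$. In particular $M_r$ does so in $C^2$. Define the continuous function
\[
D(T,\theta)=\int_0^1M_r'(\theta y)\,dy.
\]
It equals $(M_r(\theta)-M_r(0))/\theta$ for $\theta>0$, and $M_r'(0)$ for $\theta=0$.

Call a zero of $D$ {\em regular} if $M_r-M_r(0)$ vanishes only at the nodes, with simple zeros if $\theta>0$, and with $M_r''(0)\neq0$ if $\theta=0$. By continuity in $C^2$, every zero of $D$ close enough to a regular one is regular. In the case $\theta=0$, this holds because the perturbed function is strictly convex or strictly concave near $0$, so it has at most two zeros there, counted with multiplicity.

A regular zero with $T>0$ and $\theta>0$ gives a profile with $p=2$ and $q=e^{-T}$. Indeed, put
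\[
E(t)=(-1)^rT^N(-t)^N\big(M_r(x)-M_r(0)\big),\qquad t=-e^{Tx},
\]
and let the $t_k$ be the images of the nodes. By \eqref{chain},
\[
E^{(r)}(t)=T^j(-t)^j\prod_{i=1}^r\Big(\frac{d}{dx}+(j+i)T\Big)\big(M_r-M_r(0)\big)=T^j(-t)^j\big(\sigma(x)-\text{const}\big).
\]
Since $t-t_k=(-t)(e^{Td(x)}-1)$ on $(t_k,t_{k+1})$, this is \eqref{profile}.

It is therefore enough to find a compact path in the parameter set along which $D$ takes both signs and has only regular zeros. For small $\delta>0$, the translate of such a path by $(\delta,\delta)$ contains a zero of $D$ with $T,\theta>0$. As $\delta\to0$, these zeros accumulate at a regular zero, so some of them are regular.

\step{Step 2: all zeros with $\theta=0$ are regular.}Let $\theta=0$. A Rolle-type argument shows that there are numbers $a_i<b_i<a_i+1$ such that
\begin{equation}\label{signs}
M_i'>0\ \text{ on }(a_i,b_i),\qquad M_i'<0\ \text{ on }(b_i,a_i+1).
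\end{equation}
For $i=1$, the derivative of $e^{(j+1)Tx}M_1'$ on $(0,1)$ is $e^{(j+1)Tx}\sigma'<0$, and $M_1'$ has mean zero. So \eqref{signs} holds with $a_1=0$.

For $i\geq2$, the continuous function $e^{(j+i)Tx}M_i'$ has derivative $e^{(j+i)Tx}M_{i-1}'$. It increases strictly on $[a_{i-1},b_{i-1}]$ and decreases strictly on $[b_{i-1},a_{i-1}+1]$. It takes both signs, since $M_i'$ has mean zero, and it has the same sign at $a_{i-1}$ and $a_{i-1}+1$. So it has exactly two zeros in this period, and \eqref{signs} holds with
\begin{equation}\label{inter}
a_{i-1}<a_i<b_{i-1}<b_i<a_{i-1}+1.
\end{equation}
At the zeros of $M_r'$ one has $M_r''=M_{r-1}'\neq0$, by \eqref{inter}. If $D(T,0)=0$, then $0$ is therefore the unique maximum or the unique minimum of $M_r$ modulo $1$, and it is nondegenerate. So the zero is regular.

Modulo $1$, the numbers $a_i$ and $b_i$ are the unique minimum and maximum points of $M_i$, so they depend continuously on $T\geq0$. They are also continuous as real numbers, because $b_1$, $b_i-b_{i-1}$ and $b_i-a_i$ all stay in $(0,1)$.

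\step{Step 3: $D(T,0)<0$ for large $T$.}Keep $\theta=0$. Define the $T$-periodic functions
\[
m_0(\tau)=T^je^{-jT}\sigma(\tau/T),\qquad m_i(\tau)=\int_0^\infty e^{-(j+i)s}m_{i-1}(\tau-s)\,ds.
\]
They take values in $[0,1]$, and $m_i(Tx)$ is a positive multiple of $M_i(x)$ plus a constant. On $(0,T)$ one has $m_0(\tau)=(e^{-\tau}-e^{-T})^j$. By dominated convergence and induction, as $T\to\infty$,
\[
m_i(\tau)\to e^{-j\tau}(1-e^{-\tau})^i/i!\quad(\tau>0),\qquad m_i(\tau)\to0\quad(\tau<0).
\]
For $i\geq1$ the limit has a strict maximum at $\tau_i=\ln(1+i/j)$. So $m_i$ has a local maximum at $\tau_i+o(1)$, and $b_i\in\Z+(\tau_i+o(1))/T$. Since $0<\tau_1<\tau_2<\cdots$, and $b_1$ and $b_i-b_{i-1}$ lie in $(0,1)$, the integer is zero for every $i\leq r$. Thus $0<a_r<b_r<1$ at some large $T_2$, and $D(T_2,0)<0$ by \eqref{signs}.

\step{Step 4: the case $r\geq4$.}Let $T=\theta=0$, and let $B(y)=y(y-\frac12)(y-1)$ be the third Bernoulli polynomial. Then $M_3(x)=-\frac16\int_0^1B(y)\sigma(x-y)\,dy$, and so
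\[
M_4'(0)=M_3(0)=\frac16\int_0^{1/2}B(y)\big((1-y)^j-y^j\big)\,dy>0.
\]
Hence $(a_4,b_4)$ contains an integer. As $a_4>0$, it follows that $b_r\geq b_4>1$ at $T=0$.

The sets $\{T:b_r>1\}$ and $\{T:a_r<1\}$ are relatively open, nonempty, and cover $[0,T_2]$. So they share a point $T_1$, and $D(T_1,0)>0$ by \eqref{signs}. The segment $[T_1,T_2]\times\{0\}$ is the required path.

\step{Step 5: the case $r=3$.}Here $N=j+3$. The path will run from $(T_2,0)$ to $(0,0)$, and then along $T=0$ to a point $(0,\theta_1)$. Let $T=0$, $\theta>0$ and $\rho=\theta/(1-\theta)$. Then $M_3'''=d^j-\bar\sigma$, with $\bar\sigma=(\theta^{N-2}+(1-\theta)^{N-2})/(N-2)$. By the trapezoidal rule with its integral remainder, the mean of $M_3'$ between consecutive nodes at distance $\Delta$ is
\[
\frac{M_3'(0)+M_3'(\theta)}2-\frac12\Big(\frac{\Delta^{N-1}}{N(N-1)}-\frac{\bar\sigma\Delta^2}6\Big).
\]
This mean equals $D$ for $\Delta=\theta$, and $-\rho D$ for $\Delta=1-\theta$. Subtracting shows that $D(0,\theta)$ has the sign of
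\[
\Lambda(\rho)=6(N-2)(1-\rho^{N-1})-N(N-1)(1-\rho)(1+\rho^{N-2}).
\]
Let $\theta_1$ correspond to $\rho_1=j/N$. If $j=1$, then $\Lambda=12\rho(1-\rho)>0$ on $(0,\rho_1]$, and the path has the required properties by Steps 2 and 3.

If $j\geq2$, then $N\geq5$ and $\rho_1^j=(1+3/j)^{-j}\leq4/25<1/6$. Therefore
\[
\Lambda(\rho_1)>5(N-2)-\tfrac72(N-1)>0.
\]
It remains to show that any zero of $D(0,\cdot)$ with $0<\rho\leq\rho_1$ is regular.

At such a zero, reverse and rescale the variable, so that the intervals between nodes have lengths $\rho$ and $1$. A constant multiple of $M_3-M_3(0)$ then becomes a periodic $C^2$ function $W$ that vanishes at the nodes. With $s$ measured from the left end of each interval, it satisfies $W'''=N(N-1)(N-2)s^j-6\mu$. Since $W'''$ has mean zero,
\[
\mu=\frac{N(N-1)}6\cdot\frac{1+\rho^{N-2}}{1+\rho}>\frac{N(N-1)}{12}>1.
\]
On the interval of length $\Delta\in\{\rho,1\}$,
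\[
W(s)=s(s-\Delta)Q_\Delta(s),\qquad Q_\Delta(s)=\sum_{i=0}^{N-2}s^i\Delta^{N-2-i}-\mu s+\text{const}.
\]
On $[0,\rho]$ one has $Q_\rho'\leq\binom{N-1}2\rho^j-\mu<0$. Also $Q_1$ is convex on $[0,1]$, and $Q_1'(0)=1-\mu<0$. Continuity of $W'$ at both nodes, and of $W''$ at the right end of the short interval, gives
\[
Q_1(0)=-\rho Q_\rho(\rho),\qquad Q_1(1)=-\rho Q_\rho(0),\qquad Q_\rho(\rho)+\rho Q_\rho'(\rho)=Q_1(0)-Q_1'(0).
\]
Hence $(1+\rho)Q_\rho(\rho)=-Q_1'(0)-\rho Q_\rho'(\rho)>0$. Since $Q_\rho$ decreases, it is positive on $[0,\rho]$. Then $Q_1(0)$ and $Q_1(1)$ are negative, and by convexity $Q_1<0$ on $[0,1]$. So $W$ vanishes only at the nodes, and its zeros are simple. $\Box$

\end{document}
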